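\documentclass[11pt]{article}

\usepackage[margin=1.15in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath, amssymb, amsthm, mathtools}
\usepackage[round,authoryear]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}[proposition]{Corollary}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{condition}{Condition}
\renewcommand{\thecondition}{\Alph{condition}}

\newcommand{\M}{\mathcal{M}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Ent}{\mathcal{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\blam}{\boldsymbol{\lambda}}
\newcommand{\bgam}{\boldsymbol{\gamma}}
\DeclareMathOperator{\dist}{dist}

\begin{document}

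\begin{center}
{\Large\bfseries A note on the limit of the rescaled local entropy\\ in the Wasserstein space\par}
\vspace{1em}
Claude. Autonomous unpublished manuscript
\end{center}

\vspace{1em}

\begin{abstract}
The entropy integral of a shrinking ball enters many empirical-process arguments for metric space-valued data. In the quadratic Wasserstein space over $[0,1]$, it is known to be of order $\delta^{-1/2}$ when the ball has radius $\delta$ and its center is not singular. We prove that, at every center, $\delta^{1/2}$ times the integral converges to $c_*(\int f^{1/3})^{3/4}$. Here $f$ is the density of the absolutely continuous part of the center and $c_*>0$ is universal. This follows from a limit theorem for the external covering numbers of balls in the $p$-Wasserstein space over $[0,1]^d$, valid for all $d\ge1$ and $1\le p<\infty$. We also prove that $r^d$ times the entropy of this whole space at radius $r$ converges to a positive constant. At fine resolution, a shrinking ball retains exactly the fraction $(\int f^{d/(d+p)})^{(d+p)/p}$ of that entropy, which is all of it at the uniform distribution. The universal constants are characterized by limits and are not evaluated in closed form.
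\end{abstract}

\section{Introduction}

Samples whose elements are probability distributions are often analyzed as points of a metric space. Methods available at this level of generality include Fr\'echet regression \citep{PM2019,CM2022} and Fr\'echet analysis of variance \citep{DM2019}. Their estimators minimize an empirical criterion, and their theory depends on the size of small neighborhoods of the target.

Consider a totally bounded metric space $(\M,d_\M)$, and denote by $B_\M(y,\delta)$ its open ball with center $y$ and radius $\delta$. The covering number $N(r,S,d_\M)$ is the least cardinality of a cover of $S\subset\M$ by open balls of radius $r$ with centers in $S$. Put
\[
H_\M(y,\delta):=\int_0^1\sqrt{1+\log N(\epsilon\delta,B_\M(y,\delta),d_\M)}\dd\epsilon .
\]
The rates of \citet{PM2019} were derived under the following assumption.

\begin{condition}\label{con:A}
The target $y$ satisfies $H_\M(y,\delta)=O(1)$ as $\delta\to0$.
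\end{condition}

Take $\M$ to be the quadratic Wasserstein space over $[0,1]$. \citet{PM2026} showed that $H_\M(\mu,\delta)=O(\delta^{-1/2})$. \citet{IJP2027} disproved Condition~\ref{con:A} with a lower bound of order $\sqrt{\log(1/\delta)}$ at centers whose density is bounded away from zero and infinity. \citet{IJ2026} then proved that $H_\M(\mu,\delta)\asymp\delta^{-1/2}$ whenever $\mu$ has a nonzero absolutely continuous part. Their bounds on the logarithm of the covering number match up to a factor depending on $\mu$, for $\epsilon$ below a small threshold. These results do not say whether the rescaled entropy converges, or which feature of $\mu$ determines its size.

We answer both questions. Let $f$ be the density of the absolutely continuous part of $\mu$. We show, with no assumption on $\mu$, that
\begin{equation}\label{eq:intro1}
\lim_{\delta\to0}\delta^{1/2}H_\M(\mu,\delta)=c_*\Big(\int_0^1 f(u)^{1/3}\dd u\Big)^{3/4},
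\end{equation}
where $c_*\in(0,\infty)$ is universal. More generally, let $\W$ be the $p$-Wasserstein space over $[0,1]^d$, with $1\le p<\infty$, and let $N^{\rm ext}$ be the covering number with centers anywhere in $\W$. We prove that, for each $\epsilon\in(0,1)$,
\begin{equation}\label{eq:intro2}
\lim_{\delta\to0}\delta^d\log N^{\rm ext}(\epsilon\delta,B_\W(\mu,\delta),d_\W)=\Phi(\epsilon)\Lambda(f),
\qquad \Lambda(f):=\Big(\int f^{d/(d+p)}\Big)^{(d+p)/p},
\end{equation}
where $\Phi$ is a positive function depending only on $d$ and $p$. We also prove that $r^d\log N(r,\W,d_\W)$ converges as $r\to0$, and that its limit equals $\lim_{\epsilon\to0}\epsilon^d\Phi(\epsilon)$. Earlier work on the entropy of $\W$ concerns its order or its exponent; see \citet{BGV2007}, \citet{Kloeckner2012} and, for the monotone functions that represent $\W$ when $d=1$, \citet{GW2007}. To our knowledge, the existence of the limit is new even for monotone functions in $L^2$.

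The integral in $\Lambda$ is the one in the theorem of \citet{Zador1982} on the approximation of a single measure by finitely supported measures. We borrow the plan of subdividing into cubes and approximating by step densities from the proof of that theorem \citep{GL2000} and from \citet{BHH1959}. Two further difficulties arise for a Wasserstein ball. First, a vanishing amount of mass may travel between cubes and use up the entire radius. We show that such mass can be described at a negligible cost in entropy. Second, the cubes share one transport budget, so the ball is not a product of smaller balls. Covering problems with a shared budget belong to rate-distortion theory \citep{Berger1971}, which was recently applied to finite-dimensional $\ell_p$ balls in arXiv:2612.46396. We handle ours directly, using the two-point sampling idea of \citet{CG1989}.

Section~\ref{sec:first} proves \eqref{eq:intro1} and \eqref{eq:intro2}. Section~\ref{sec:second} treats the whole space and compares its entropy with that of a ball. Section~\ref{sec:discussion} describes what remains open.

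\section{First limit theorem}\label{sec:first}

Fix $d\ge1$ and $p\in[1,\infty)$. The letter $C$ denotes constants depending only on $d$ and $p$. Let $\lambda$ be Lebesgue measure on $\Omega:=[0,1]^d$, let $|\cdot|$ be the Euclidean norm, and let $\|\cdot\|$ be the total variation norm of signed measures. The cost of a finite measure $\pi$ on $\Omega^2$ is $\int|x-y|^p\dd\pi$. For finite measures $\alpha$ and $\beta$ of equal mass, $T(\alpha,\beta)$ is the least cost of a coupling. The space $\W$ consists of the Borel probability measures on $\Omega$, with metric $d_\W:=T^{1/p}$. We equip $\W^n$ with the metric
\[
D_n(\xi,\zeta):=\Big(\frac1n\sum_{i=1}^nT(\xi_i,\zeta_i)\Big)^{1/p}.
\]
For $S\subset\W^n$, including the case $n=1$, let $\Ent(r,S)$ be the logarithm of the least number of closed balls of radius $r$, centered anywhere in $\W^n$, that cover $S$. We set $\Ent(r,\emptyset):=0$.

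\begin{proposition}\label{thm:first}
There is a continuous nonincreasing function $\Phi:(0,1)\to(0,\infty)$, depending only on $d$ and $p$, with the following property. For every $\mu\in\W$, with Lebesgue decomposition $\mu=f\lambda+\mu_s$, and every $\epsilon\in(0,1)$,
\[
\lim_{\delta\to0}\delta^d\,\Ent(\epsilon\delta,B_\W(\mu,\delta))=\Phi(\epsilon)\Lambda(f).
\]
\end{proposition}

Since $\Phi$ is continuous, open covering balls give the same limit. The proof uses two lemmas. The first says that perturbations which are small in total variation carry little entropy. For a finite measure $\gamma$, a closed set $K\subset\Omega$ and $\tau>0$, define
\[
V(\gamma,\tau,K):=\{\nu\in\W:|\nu-\gamma|(\Omega\setminus K)\le\tau\}.
\]
For a vector $\bgam=(\gamma_1,\ldots,\gamma_n)$ of finite measures, let $V_n(\bgam,\tau)$ be the set of $\zeta\in\W^n$ such that $\|\zeta_i-\gamma_i\|\le\tau$ for all but at most $\tau n$ indices $i$.

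\begin{lemma}\label{lem:small}
There is a function $\omega$, with $\omega(\tau)\to0$ as $\tau\to0$, such that the following hold.
\begin{itemize}
\item[(a)] $\Ent(r,\W)\le Cr^{-d}$ for all $r>0$.
\item[(b)] If $K$ is closed and $\lambda(K)\le\tau$, then $\limsup_{r\to0}r^d\sup_\gamma\Ent(r,V(\gamma,\tau,K))\le\omega(\tau)$.
\item[(c)] $\limsup_{r\to0}r^d\sup_{n,\bgam}n^{-1}\Ent(r,V_n(\bgam,\tau))\le\omega(\tau)$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $\D_j$, $j\ge1$, be the nested partitions of $\Omega$ into $2^{jd}$ dyadic cubes. Proposition~1 of \citet{WB2019}, rescaled to diameter $\sqrt d$, states that
\begin{equation}\label{eq:dyadic}
T(\nu,\nu')\le d^{p/2}\Big(2^{-Jp}+\sum_{j=1}^J2^{-(j-1)p}\sum_{Q\in\D_j}|\nu(Q)-\nu'(Q)|\Big)
\end{equation}
for all $\nu,\nu'\in\W$ and $J\ge1$. Put $e_j:=2^{-(p+1)(J-j)}$. For $t\in(0,1]$, call $\nu$ and $\nu'$ \emph{$(J,t)$-close} if
\[
\sum_{Q\in\D_j}|\nu(Q)-\nu'(Q)|\le te_j\quad\text{for all }1\le j\le J.
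\]
By comparison of volumes, the unit $\ell_1$ ball of $\R^m$ splits into at most $(5/s)^m$ sets of diameter at most $s$, for $s\le1$. Apply this to the vector of masses at each level. It splits $\W$ into classes of mutually $(J,t)$-close measures, and the logarithm of the number of classes is at most
\begin{equation}\label{eq:classes}
\sum_{j=1}^J2^{jd}\log\frac{5}{te_j}\le C2^{Jd}\log\frac2t .
\end{equation}
By \eqref{eq:dyadic}, $(J,1)$-close measures are at distance at most $C_02^{-J}$, where $C_0^p:=d^{p/2}(1+2^{p+1})$. For $r<\sqrt d$, take the least $J$ with $C_02^{-J}\le r$. Then $2^{Jd}\le Cr^{-d}$. This proves (a), since $\Ent(r,\W)=0$ for $r\ge\sqrt d$.

For (b), keep this $J$ and take $t=1$. If $\nu,\nu'\in V(\gamma,\tau,K)$, the cubes of $\D_j$ that miss $K$ contribute at most $2\tau$ to the sum at level $j$. Hence, at levels with $e_j\ge4\tau$, it suffices to discretize the masses of the cubes meeting $K$, with accuracy $e_j/2$. At these levels $J-j$ is bounded in terms of $\tau$. As $K$ is closed, at most $2\tau2^{jd}$ cubes of each such level meet $K$ once $J$ is large. Treating the other levels as before, we obtain, uniformly in $\gamma$ and for small $r$,
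\[
\Ent(r,V(\gamma,\tau,K))\le Cr^{-d}\Big(\tau+\sum_{i\ge0:\,2^{-(p+1)i}<4\tau}(i+1)2^{-id}\Big).
\]
The last factor tends to zero with $\tau$.

For (c), specify the set of exceptional indices and cover each coordinate separately. This gives
\[
n^{-1}\Ent(r,V_n(\bgam,\tau))\le\log2+C\tau r^{-d}+\sup_\gamma\Ent(r,V(\gamma,\tau,\emptyset)).
\]
Thus (c) follows from (b) after adding $C\tau$ to $\omega(\tau)$.
\end{proof}

The second lemma concerns a model in which mass cannot pass between cubes. Write $\blam:=(\lambda,\ldots,\lambda)$ and $\B_n(h):=\{\xi\in\W^n:D_n(\xi,\blam)\le h\}$. Let $\overline R(h,r)$ and $\underline R(h,r)$ be the upper and lower limits of $n^{-1}\Ent(r,\B_n(h))$ as $n\to\infty$. For $\epsilon>0$, define
\[
\phi^+(\epsilon):=\liminf_{h\to0}h^d\,\overline R(h,\epsilon h),\qquad
\phi^-(\epsilon):=\limsup_{h\to0}h^d\,\underline R(h,\epsilon h).
\]
Both functions are nonincreasing, and they are at most $C\epsilon^{-d}$ by Lemma~\ref{lem:small}(a).

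\begin{lemma}\label{lem:product}
The functions $\phi^+$ and $\phi^-$ are continuous, and $\phi^+\le\phi^-$.
\end{lemma}

\begin{proof}
Let $t\in(0,1)$ and $D_n(\xi,\zeta)\le r$. Select the $\lceil tn\rceil$ indices with the largest values of $T(\xi_i,\zeta_i)$. At these indices, replace $\zeta_i$ by a point within $r/2$ of $\xi_i$, taken from a fixed minimal $(r/2)$-net of $\W$. With $t':=\lceil tn\rceil/n$, the $p$th power of the distance to $\xi$ is now at most $(1-t')r^p+t'(r/2)^p\le(1-t/2)r^p$. Therefore
\[
\Ent\big((1-t/2)^{1/p}r,\B_n(h)\big)\le\Ent(r,\B_n(h))+n\log2+C\lceil tn\rceil r^{-d}.
\]
It follows that $0\le\phi^\pm((1-t/2)^{1/p}\epsilon)-\phi^\pm(\epsilon)\le Ct\epsilon^{-d}$, which proves continuity.

We claim that
\begin{equation}\label{eq:claim}
\overline R(h,r')\le\underline R(h',r)\quad\text{whenever }h<h'\text{ and }r<r'.
\end{equation}
For $s>1$, the claim gives $\overline R(h,\epsilon h)\le\underline R(sh,\epsilon h/s)$, and so $\phi^+(\epsilon)\le\phi^-(\epsilon/s^2)$. Letting $s\to1$ yields $\phi^+\le\phi^-$.

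To prove \eqref{eq:claim}, fix $k$. Given $n$, let $m$ be the least integer with $m\ge n/k$ and $m\equiv1\pmod{k!}$. Then $km/n\to1$ as $n\to\infty$. Extend $\xi\in\B_n(h)$ by copies of $\lambda$ to an element of $\B_{km}(h)$, indexed by $\{1,\ldots,k\}\times\Z_m$. For $a,b\in\Z_m$, call $\{(j,aj+b):1\le j\le k\}$ a line of slope $a$. The $m$ lines of a given slope partition the index set.

Choose $(a,b)$ uniformly at random. The variables $aj+b$, $1\le j\le k$, are uniform and pairwise independent, because $j-j'$ is invertible modulo $m$ for $j\ne j'$. The average of $T(\xi_i,\lambda)$ along the random line thus has mean at most $h^p$ and variance at most $d^p/k$. By Chebyshev's inequality, there is a slope for which the restriction of $\xi$ to a line lies in $\B_k(h')$, except on a fraction at most
\[
q_k:=\frac{d^p}{k(h'^p-h^p)^2}
\]
of the lines. Fix a minimal cover of $\B_k(h')$ by balls of radius $r$. Approximate $\xi$ by a nearest center on each line of that slope, and then delete the added coordinates. As $\xi$ varies, at most $m\exp\{m\Ent(r,\B_k(h'))\}$ points of $\W^n$ arise. The $p$th power of the error is at most $(km/n)(r^p+d^{p/2}q_k)$. This is below $r'^p$ if first $k$ and then $n$ are large. Hence $\overline R(h,r')\le k^{-1}\Ent(r,\B_k(h'))$ for all large $k$, and \eqref{eq:claim} follows.
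\end{proof}

\begin{proof}[Proof of Proposition~\ref{thm:first}]
Let $\overline\Psi$ and $\underline\Psi$ be the upper and lower limits of $\delta^d\Ent(\epsilon\delta,B_\W(\mu,\delta))$ as $\delta\to0$. In Steps 1--3 we show that
\begin{equation}\label{eq:sandwich}
\phi^-(\epsilon)\Lambda(f)\le\underline\Psi\le\overline\Psi\le\phi^+(\epsilon)\Lambda(f).
\end{equation}
By Lemma~\ref{lem:product}, the asserted limit then holds with $\Phi:=\phi^+$. Step 4 shows that $\Phi$ is positive.

Two operations on couplings will be used repeatedly. A measure can be added to both marginals at no cost, by placing it on the diagonal. Also, if $\pi$ has first marginal $\alpha$ and $\alpha'\le\alpha$, then the \emph{restriction of $\pi$ to $\alpha'$} is the measure $(\mathrm d\alpha'/\mathrm d\alpha)(x)\,\pi(\mathrm dx,\mathrm dy)$. It is at most $\pi$ and has first marginal $\alpha'$.

\medskip\noindent
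\emph{Step 1: blocks.} Put $\theta:=d/(d+p)$ and fix $\tau\in(0,1)$. Choose a strictly positive function $g$, constant on the cubes of some $\D_j$, with $\int|f-g|\le\tau$. Then $|\int f^\theta-\int g^\theta|\le\tau^\theta$, so $\Lambda(g)\to\Lambda(f)$ as $\tau\to0$. Choose a compact, possibly empty, $\lambda$-null set $K_0$ with $\mu_s(\Omega\setminus K_0)\le\tau$. Let $K$ be its closed $u$-neighborhood in $\Omega$, where $u>0$ is so small that $\lambda(K)\le\tau$.

For small $w>0$, pack the interior of each cube of $\D_j$ with disjoint closed cubes of side $(w/g)^{1/(d+p)}$, so that the uncovered volume tends to zero with $w$. Call these cubes blocks, and denote them by $Q_1,\ldots,Q_n$. If $Q_i$ has side $\ell_i$ and $a_i:=\int_{Q_i}g$, then
\begin{equation}\label{eq:blocks}
a_i\ell_i^p=w,\qquad w^\theta=a_i^\theta\lambda(Q_i)^{1-\theta}=\int_{Q_i}g^\theta .
\end{equation}
In particular, $nw^\theta\le\int g^\theta$, and $nw^\theta\to\int g^\theta$ as $w\to0$. For $h>0$, put $\rho:=h(nw)^{1/p}$. Then, as $w\to0$,
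\begin{equation}\label{eq:rho}
\rho\sim h\Big(\int g^\theta\Big)^{1/p}w^{1/(d+p)},\qquad n\rho^d\to h^d\Lambda(g).
\end{equation}
Moreover, $\rho\le C_gh\ell_i$ for all $i$, where $C_g$ depends only on $g$, $d$ and $p$. By \eqref{eq:rho}, we can choose $w=w(\delta)$ so that $\rho/\delta\to1$, with either $\rho>\delta$ or $\rho<\delta$ as we wish.

Let $A_i$ be the homothety from $\Omega$ onto $Q_i$, and write $\#$ for the push-forward. Define
\[
\Gamma\xi:=\sum_{i=1}^na_i(A_i)_\#\xi_i\quad(\xi\in\W^n),\qquad \Delta:=\bigcup_{i=1}^nQ_i\times Q_i .
\]
Thus $\Gamma\blam$ is the restriction of $g\lambda$ to the blocks. If a measure carried by $\Delta$ has first marginal $\Gamma\xi$, its second marginal has the form $\Gamma\zeta$. By \eqref{eq:blocks}, the least cost of a coupling of $\Gamma\xi$ and $\Gamma\zeta$ carried by $\Delta$ is
\begin{equation}\label{eq:iso}
nwD_n(\xi,\zeta)^p=(\rho/h)^pD_n(\xi,\zeta)^p .
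\end{equation}

Next, let $\pi$ have first marginal at most $\Gamma\blam$ and cost at most $(2\rho)^p$. The points lying within $\sqrt h\,\ell_i$ of the boundary of their block $Q_i$ have $\Gamma\blam$-mass at most $2d\sqrt h\int g\le4d\sqrt h$. Any other point must move by at least $\rho/(C_g\sqrt h)$ to leave its block. Hence
\begin{equation}\label{eq:cross}
\pi(\Omega^2\setminus\Delta)\le4d\sqrt h+(2C_g\sqrt h)^p\le\tau,
\end{equation}
provided that $h$ is small in terms of $g$ and $\tau$. We assume this from now on, and we take $w$ small in terms of all the other parameters.

Finally, let $\mu_1$ be the restriction of $\min(f,g)\lambda$ to the blocks. Then
\begin{equation}\label{eq:mu1}
\mu_1\le\mu,\qquad\mu_1\le\Gamma\blam,\qquad\|\Gamma\blam-\mu_1\|\le\tau,\qquad(\mu-\mu_1)(\Omega\setminus K_0)\le3\tau .
\end{equation}
Since $(\rho/u)^p\le\tau$ for small $w$, Markov's inequality also gives
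\begin{equation}\label{eq:leak}
T(\alpha,\beta)\le\rho^p\quad\Longrightarrow\quad\beta(\Omega\setminus K)\le\alpha(\Omega\setminus K_0)+\tau .
\end{equation}

\medskip\noindent
\emph{Step 2: the upper bound.} Fix $\epsilon',\eta>0$ with $\epsilon'+\eta<\epsilon$, and take $\rho>\delta$. Let $\nu\in B_\W(\mu,\delta)$, and let $\pi$ be an optimal coupling of $\mu$ and $\nu$. Restrict $\pi$ to $\mu_1$ and keep only the pairs in $\Delta$. Call the result $\pi_1$, and its marginals $\alpha\le\mu_1$ and $\beta\le\nu$. By \eqref{eq:cross}, $\|\mu_1-\alpha\|\le\tau$. Since $\pi-\pi_1$ couples $\mu-\alpha$ and $\nu-\beta$, \eqref{eq:mu1} and \eqref{eq:leak} give
\[
\|\Gamma\blam-\alpha\|\le2\tau,\qquad(\nu-\beta)(\Omega\setminus K)\le5\tau .
\]
Add $\Gamma\blam-\alpha$ to both marginals of $\pi_1$. By \eqref{eq:iso}, $\beta+\Gamma\blam-\alpha=\Gamma\xi$ for some $\xi\in\B_n(h)$.

Fix a minimal cover of $\B_n(h)$ by balls of radius $\epsilon'h$, and let $\zeta$ be a center within $\epsilon'h$ of $\xi$. Then $T(\Gamma\xi,\Gamma\zeta)\le(\epsilon'\rho)^p$. Restricting an optimal coupling to $\beta$, we find $\beta'\le\Gamma\zeta$ with $T(\beta,\beta')\le(\epsilon'\rho)^p$ and $\|\Gamma\zeta-\beta'\|\le2\tau$. The probability measure $\nu':=\beta'+\nu-\beta$ therefore satisfies
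\[
d_\W(\nu,\nu')\le\epsilon'\rho,\qquad\nu'\in V(\Gamma\zeta,7\tau,K).
\]
For small $\delta$ we have $(\epsilon'+\eta)\rho\le\epsilon\delta$, and hence
\[
\Ent(\epsilon\delta,B_\W(\mu,\delta))\le\Ent(\epsilon'h,\B_n(h))+\sup_\gamma\Ent(\eta\rho,V(\gamma,7\tau,K)).
\]
By \eqref{eq:rho} and Lemma~\ref{lem:small}(b),
\[
\overline\Psi\le\Lambda(g)h^d\,\overline R(h,\epsilon'h)+\eta^{-d}\omega(7\tau).
\]
Take the lower limit as $h\to0$, and then let $\tau\to0$. This gives $\overline\Psi\le\Lambda(f)\phi^+(\epsilon')$ for every $\epsilon'<\epsilon$. The last inequality of \eqref{eq:sandwich} follows by continuity.

\medskip\noindent
\emph{Step 3: the lower bound.} We may assume that $I:=\int f^\theta>0$, and that $\tau^\theta<I/2$, so that $nw^\theta\ge I/2$ for small $w$. Fix $\epsilon'\in(\epsilon,1)$ and $\eta>0$, and take $\rho<\delta$. For small $\delta$ we have $\epsilon\delta\le\epsilon'\rho$. Fix a minimal cover of $B_\W(\mu,\delta)$ by balls of radius $\epsilon\delta$.

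Let $\xi\in\B_n(h)$. By \eqref{eq:iso}, $\Gamma\blam$ and $\Gamma\xi$ have a coupling carried by $\Delta$ of cost at most $\rho^p$. Let $\pi_1$ be its restriction to $\mu_1$, with second marginal $\beta\le\Gamma\xi$. Then $\|\Gamma\xi-\beta\|\le\tau$, and $\nu:=\beta+\mu-\mu_1$ belongs to $B_\W(\mu,\delta)$. Choose a center $\sigma$ of the cover with $d_\W(\nu,\sigma)\le\epsilon'\rho$. Let $\pi$ be an optimal coupling of $\nu$ and $\sigma$, and let $\pi_2$ be its restriction to $\beta$.

Glue $\pi_1$ and $\pi_2$ along $\beta$ to obtain a measure on triples $(x,y,z)$. The points $x$ and $y$ lie in the same block. The $(x,z)$-marginal has first marginal $\mu_1$, and its cost is at most $(2\rho)^p$ by Minkowski's inequality. Hence \eqref{eq:cross} gives $\pi_2(\Omega^2\setminus\Delta)\le\tau$. Let $\pi_3$ be the part of $\pi_2$ on $\Delta$, with marginals $\beta'\le\beta$ and $\sigma'\le\sigma$. Since $\pi-\pi_3$ couples $(\beta-\beta')+(\mu-\mu_1)$ and $\sigma-\sigma'$, \eqref{eq:mu1} and \eqref{eq:leak} give
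\[
\|\Gamma\xi-\beta'\|\le2\tau,\qquad(\sigma-\sigma')(\Omega\setminus K)\le5\tau .
\]
Add $\Gamma\xi-\beta'$ to both marginals of $\pi_3$. By \eqref{eq:iso}, $\sigma'+\Gamma\xi-\beta'=\Gamma\zeta$ for some $\zeta\in\W^n$ with
\begin{equation}\label{eq:zeta}
D_n(\xi,\zeta)\le\epsilon'h,\qquad|\Gamma\zeta-\sigma|(\Omega\setminus K)\le7\tau .
\end{equation}

Put $\gamma_i:=a_i^{-1}(A_i^{-1})_\#(\sigma|_{Q_i})$. The vector $\bgam$ depends on $\xi$ only through $\sigma$. We count the indices with $\|\zeta_i-\gamma_i\|>\sqrt\tau$. By \eqref{eq:blocks} and H\"older's inequality, every set $P$ of indices satisfies
\[
|P|\,w^\theta\le\Big(\sum_{i\in P}a_i\Big)^\theta\Big(\sum_{i\in P}\lambda(Q_i)\Big)^{1-\theta}.
\]
For small $w$, the blocks meeting $K$ have total volume at most $2\tau$, and their masses $a_i$ sum to at most $2$. Among the other blocks, those with $\|\zeta_i-\gamma_i\|>\sqrt\tau$ have masses summing to at most $7\sqrt\tau$, by \eqref{eq:zeta}. Therefore $\zeta\in V_n(\bgam,\tau')$, where
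\[
\tau':=\sqrt\tau+\frac2I\big(2\tau^{1-\theta}+(7\sqrt\tau)^\theta\big).
\]
We have shown that
\[
\Ent((\epsilon'+\eta)h,\B_n(h))\le\Ent(\epsilon\delta,B_\W(\mu,\delta))+\sup_{\bgam}\Ent(\eta h,V_n(\bgam,\tau')).
\]
Multiply by $h^d/n$. Take the lower limit as $\delta\to0$, and then the upper limit as $h\to0$. By \eqref{eq:rho} and Lemma~\ref{lem:small}(c),
\[
\phi^-(\epsilon'+\eta)\le\underline\Psi/\Lambda(g)+\eta^{-d}\omega(\tau').
\]
Let $\tau\to0$, and then $\eta\to0$ and $\epsilon'\to\epsilon$. This proves the first inequality of \eqref{eq:sandwich}.

\medskip\noindent
\emph{Step 4: positivity.} We use $\mu=\lambda$ and a new family of cubes. Fix $\epsilon'\in(\epsilon,1)$. For positive integers $k$ and $m$, put
\[
s:=\frac1{km},\qquad b:=\int_{[-1/2,1/2]^d}|x|^p\dd x,\qquad\rho:=b^{1/p}s,\qquad\delta:=\frac{\epsilon'\rho}{\epsilon}.
\]
Partition $\Omega$ into $m^d$ cubes $P_i$ of side $ks$. Let $L_i:=U_i+s\Z^d$, where the $U_i$ are independent and uniform on $[0,s)^d$. Send each $x\in P_i$ to a nearest point of $L_i$, and then project that point onto the closure of $P_i$. Let $\nu_U$ be the image of $\lambda$ under this map. The average of $\dist(\cdot,L_i)^p$ over $P_i$ is $\rho^p$, so $d_\W(\lambda,\nu_U)\le\rho<\delta$.

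Suppose that $\sigma\in\W$ is within $\epsilon\delta=\epsilon'\rho$ of some realization of $\nu_U$. Then $d_\W(\lambda,\sigma)\le2\rho$. In an optimal coupling of $\lambda$ and $\sigma$, keep the pairs $(x,y)$ for which $|x-y|\le\sqrt k\,s$ and $x$ is at distance at least $(\sqrt k+\sqrt d)s$ from the boundary of its cube. The discarded mass is at most
\[
\tau_k:=2d(\sqrt k+\sqrt d)/k+2^pbk^{-p/2}.
\]
The second marginal $\sigma'\le\sigma$ of the remaining part satisfies $\sigma'(P_i)\le m^{-d}$. It is carried by points at distance at least $\sqrt d\,s$ from the boundary of their cube. For such a point $y\in P_i$, the distance to the support of $\nu_U$ is at least $\dist(y,L_i)$, whatever the value of $U$. Indeed, $\dist(y,L_i)\le\sqrt d\,s$, and all support points in the interior of $P_i$ belong to $L_i$. Hence
\[
T(\sigma,\nu_U)\ge\sum_iX_i,\qquad X_i:=\int_{P_i}\dist(y,L_i)^p\dd\sigma'(y).
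\]
The $X_i$ are independent and take values in $[0,d^{p/2}s^pm^{-d}]$. Their sum has mean $\|\sigma'\|\rho^p\ge(1-\tau_k)\rho^p$. Fix $k$ with $1-\tau_k>\epsilon'^p$. By Hoeffding's inequality, the event $d_\W(\sigma,\nu_U)\le\epsilon\delta$ has probability at most $\exp(-cm^d)$, where $c:=2b^2d^{-p}(1-\tau_k-\epsilon'^p)^2$. A union bound over the centers of a cover now gives $\Ent(\epsilon\delta,B_\W(\lambda,\delta))\ge cm^d$. Since $m\delta$ does not depend on $m$, letting $m\to\infty$ shows that $\Phi(\epsilon)>0$.
\end{proof}

We now return to the integral in Condition~\ref{con:A}, where the covering balls are centered in the ball being covered.

\begin{corollary}\label{cor:H}
Let $d=1$ and $p=2$, and let $\M$ be $\W$ or any dense subset of $\W$. Then \eqref{eq:intro1} holds for every $\mu\in\M$, with $c_*:=\int_0^1\sqrt{\Phi(\epsilon)}\dd\epsilon\in(0,\infty)$.
\end{corollary}

\begin{proof}
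Quantile functions identify $\W$ isometrically with a closed convex subset of $L^2(0,1)$. The balls $B_\M(\mu,\delta)$ and $B_\W(\mu,\delta)$ have the same closure, which is convex. We claim that, for $r'<r$,
\[
\Ent(r,B_\W(\mu,\delta))\le\log N(r,B_\M(\mu,\delta),d_\W)\le\Ent(r',B_\W(\mu,\delta)).
\]
The first inequality follows by taking closures of the covering balls. For the second, project each center onto the common closure. This does not increase its distance to any point of the ball. Then move it by less than $r-r'$ into $B_\M(\mu,\delta)$.

By Proposition~\ref{thm:first} and the continuity of $\Phi$, the quantity $\delta\log N(\epsilon\delta,B_\M(\mu,\delta),d_\W)$ converges to $\Phi(\epsilon)(\int f^{1/3})^{3/2}$ for each $\epsilon\in(0,1)$. By Lemma~\ref{lem:small}(a), it is at most $C/\epsilon$. The corollary follows by dominated convergence.
\end{proof}

The corollary covers the class of strictly increasing absolutely continuous distribution functions studied by \citet{IJ2026}, since that class is dense in $\W$. It also gives $H_\W(\mu,\delta)=o(\delta^{-1/2})$ at every singular center. Their sufficient condition for the order $\delta^{-1/2}$ is therefore necessary.

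\section{Second limit theorem}\label{sec:second}

The purpose of a local entropy condition is to gain from covering a ball instead of the whole space. The next proposition measures this gain. We again allow any $d\ge1$ and $p\in[1,\infty)$.

\begin{proposition}\label{thm:second}
There is a constant $\kappa\in(0,\infty)$, depending only on $d$ and $p$, such that
\[
\lim_{r\to0}r^d\log N(r,\W,d_\W)=\lim_{\epsilon\to0}\epsilon^d\Phi(\epsilon)=\kappa .
\]
Consequently, for every $\mu=f\lambda+\mu_s\in\W$,
\begin{equation}\label{eq:ratio}
\lim_{\epsilon\to0}\lim_{\delta\to0}\frac{\Ent(\epsilon\delta,B_\W(\mu,\delta))}{\Ent(\epsilon\delta,\W)}=\Big(\int_\Omega f^{d/(d+p)}\Big)^{(d+p)/p}.
\end{equation}
\end{proposition}

\begin{proof}
We may work with $\Ent(r,\W)$, since $\Ent(r,\W)\le\log N(r,\W,d_\W)\le\Ent(r',\W)$ for $r'<r$. Let $\underline\kappa$ and $\overline\kappa$ be the lower and upper limits of $r^d\Ent(r,\W)$ as $r\to0$. Proposition~\ref{thm:first} with $\mu=\lambda$ and Lemma~\ref{lem:small}(a) give
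\[
0<\epsilon^d\Phi(\epsilon)\le\underline\kappa\le\overline\kappa<\infty\quad\text{for all }\epsilon\in(0,1).
\]
Put $G(r):=\inf_{k\ge1}k^{-1}\Ent(r,\W^k)$. It suffices to show that
\begin{equation}\label{eq:two}
\overline\kappa\le\liminf_{r\to0}r^dG(r)\le\liminf_{\epsilon\to0}\epsilon^d\Phi(\epsilon),
\end{equation}
after which \eqref{eq:ratio} follows from Proposition~\ref{thm:first}.

For the first inequality, fix $k\ge1$ and $r\in(0,1)$. For a large integer $m$, choose $J$ with $m<2^J\le2m$. We apply \eqref{eq:dyadic} and \eqref{eq:classes} on the cube $[0,2^J/m]^d\supset\Omega$, which only changes the constants. Its dyadic cubes of level $J$ have side $1/m$, and at most $(m+1)^d$ of them meet $\Omega$. Below, $Q$ ranges over the latter cubes.

Take $t:=r^{2p}$, and split $\W$ into at most $\exp\{Cm^d\log(2/r)\}$ classes of mutually $(J,t)$-close measures. In a given class, fix one member and denote its masses by $a_Q$. For any $\nu$ in the class, put
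\[
\tilde\nu:=\sum_Qa_Q\,\nu(\cdot\mid Q),
\]
where $\nu(\cdot\mid Q)$ is uniform on $Q$ if $\nu(Q)=0$. Then $\nu$ and $\tilde\nu$ are $(J,t)$-close, and $\|\nu-\tilde\nu\|\le t$. Use the first fact at the levels up to $J$ in \eqref{eq:dyadic} and the second at all finer levels, and let the number of levels tend to infinity. This gives $T(\nu,\tilde\nu)\le Ctm^{-p}=C(r^2/m)^p$.

Sort the cubes by decreasing $a_Q$ and divide them into consecutive groups of size $k$, completing the last group with entries of mass zero. The groups depend only on the class. Rescale each $\nu(\cdot\mid Q)$ to an element of $\W$. In the first group, replace each of these elements by a nearest point of a minimal $r^2$-net of $\W$. In every later group, replace the $k$-tuple by a nearest point of a minimal $r$-net of $\W^k$. Scale the replacements back and add them with weights $a_Q$.

The first group contributes at most $(r^2/m)^p$ to the cost of transporting $\tilde\nu$ to this measure. A later group contributes at most $(r/m)^p$ times $k\max a_Q$, where the maximum is over the group. By the ordering, $k\max a_Q$ is at most the total mass of the preceding group. So the later groups together contribute at most $(r/m)^p$. Finally, push the approximating measure forward by the projection onto $\Omega$, which does not increase its distance to $\nu$. We obtain
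\[
\Ent\Big(\frac{r+Cr^2}{m},\W\Big)\le(m+1)^d\Big(\frac{\Ent(r,\W^k)}{k}+C\log\frac2r\Big)+k\,\Ent(r^2,\W).
\]
As $m\to\infty$, the ratio of consecutive radii on the left tends to one. By monotonicity in the radius, and after taking the infimum over $k$,
\[
\overline\kappa\le(r+Cr^2)^d\big(G(r)+C\log(2/r)\big).
\]
Letting $r\to0$ proves the first inequality of \eqref{eq:two}.

For the second, fix $\eta,\tau\in(0,1)$, and let $\epsilon$ be so small that $(4\sqrt d\,\epsilon/\eta)^p\le\tau^2/2$. Partition $\Omega$ into $k:=m^d$ cubes $P_i$ of side $1/m$. Let $Q_i\subset P_i$ be the concentric closed cube of side $(1-\eta)/m$, and let $A_i$ be the homothety from $\Omega$ onto $Q_i$. Let $\Pi$ send each point of $P_i$ to its projection onto $Q_i$. Put
\[
\delta:=\frac{2\sqrt d}{m},\qquad r:=\frac{2\sqrt d\,\epsilon}{1-\eta},\qquad\Gamma\xi:=\frac1k\sum_{i=1}^k(A_i)_\#\xi_i .
\]
For every $\xi\in\W^k$, the measure $\Gamma\xi$ gives each $P_i$ the same mass as $\lambda$ does, so $\Gamma\xi\in B_\W(\lambda,\delta)$. Fix a minimal cover of this ball by balls of radius $\epsilon\delta$, and let $\sigma$ be a center within $\epsilon\delta$ of $\Gamma\xi$.

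In an optimal coupling of $\Gamma\xi$ and $\sigma$, a pair $(y,z)$ with $y$ and $z$ in different cubes $P_i$ has $|y-z|\ge\eta/(2m)$. Such pairs have total mass at most $\tau^2/2$. Replace $z$ by $y$ in these pairs, and by $\Pi z$ in all others. The cost does not increase, and every pair now lies in some $Q_i\times Q_i$. The new second marginal is thus $\Gamma\zeta$ for some $\zeta\in\W^k$ with
\[
D_k(\xi,\zeta)\le r,\qquad\|\Gamma\zeta-\Pi_\#\sigma\|\le\tau^2 .
\]
With $\gamma_i:=k(A_i^{-1})_\#((\Pi_\#\sigma)|_{Q_i})$, the second bound reads $k^{-1}\sum_i\|\zeta_i-\gamma_i\|\le\tau^2$. Hence $\zeta\in V_k(\bgam,\tau)$, and
\[
\Ent((1+\eta)r,\W^k)\le\Ent(\epsilon\delta,B_\W(\lambda,\delta))+\sup_{\bgam}\Ent(\eta r,V_k(\bgam,\tau)).
\]
Multiply by $r^d/k=(1-\eta)^{-d}(\epsilon\delta)^d$ and let $m\to\infty$. By Proposition~\ref{thm:first},
\[
r^dG((1+\eta)r)\le(1-\eta)^{-d}\epsilon^d\Phi(\epsilon)+r^d\sup_{n,\bgam}n^{-1}\Ent(\eta r,V_n(\bgam,\tau)).
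\]
Now let $\epsilon\to0$. Lemma~\ref{lem:small}(c) gives
\[
(1+\eta)^{-d}\liminf_{r\to0}r^dG(r)\le(1-\eta)^{-d}\liminf_{\epsilon\to0}\epsilon^d\Phi(\epsilon)+\eta^{-d}\omega(\tau).
\]
Letting $\tau\to0$ and then $\eta\to0$ proves the second inequality of \eqref{eq:two}.
\end{proof}

By Jensen's inequality, the right side of \eqref{eq:ratio} is at most one, with equality only for $\mu=\lambda$. Thus a shrinking ball around the uniform distribution retains, in the limit \eqref{eq:ratio}, all the entropy of the space, and no other center has this property. For $d=1$, the proposition also shows that the nondecreasing functions from $(0,1)$ to $[0,1]$ have $L^p$ entropy $(\kappa+o(1))/r$ at radius $r$, when the centers are taken in that class.

\section{Discussion}\label{sec:discussion}

Corollary~\ref{cor:H} gives the leading term of the integral in Condition~\ref{con:A} at every nonsingular center of the quadratic Wasserstein space over $[0,1]$. In the relaxed condition $H_\M(\mu,\delta)=O(\delta^{\alpha-1})$ of \citet{IJP2025}, with $\alpha=1/2$, the best asymptotic constant depends on the target only through $\int f^{1/3}$. Smoothness of the target plays no role, and passing to a dense class of smooth distributions changes nothing. These statements concern entropy and are not lower bounds for estimation. Arguments that avoid entropy, such as those of \citet{PM2026} and \citet{Schotz2026}, are unaffected.

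Several questions remain. We have not evaluated $\Phi$, $\kappa$ or $c_*$, even for $d=1$ and $p=2$. At singular centers, our limit is zero and does not identify the slower rate of growth. For $(d,p)\ne(1,2)$, Proposition~\ref{thm:first} allows the covering balls to be centered outside $B_\W(\mu,\delta)$, and we do not know whether internal centers give the same limit. Finally, the classes with fixed two-sided Lipschitz bounds in \citet{IJP2027} are not dense in $\W$, so Corollary~\ref{cor:H} does not apply to them. Their constraints are not preserved by the rescaling in \eqref{eq:blocks}, and we expect a different dependence on $f$ there.

\begin{thebibliography}{99}

\bibitem[Beardwood et~al.(1959)]{BHH1959}
Beardwood, J., Halton, J.~H., and Hammersley, J.~M. (1959).
The shortest path through many points.
\emph{Proceedings of the Cambridge Philosophical Society}, 55:299--327.

\bibitem[Berger(1971)]{Berger1971}
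Berger, T. (1971).
\emph{Rate Distortion Theory: A Mathematical Basis for Data Compression}. Prentice-Hall.

\bibitem[Bolley et~al.(2007)]{BGV2007}
Bolley, F., Guillin, A., and Villani, C. (2007).
Quantitative concentration inequalities for empirical measures on non-compact spaces.
\emph{Probability Theory and Related Fields}, 137:541--593.

\bibitem[Chen and M\"uller(2022)]{CM2022}
Chen, Y. and M\"uller, H.-G. (2022).
Uniform convergence of local Fr\'echet regression with applications to locating extrema and time warping for metric space valued trajectories.
\emph{The Annals of Statistics}, 50:1573--1592.

\bibitem[Chor and Goldreich(1989)]{CG1989}
Chor, B. and Goldreich, O. (1989).
On the power of two-point based sampling.
\emph{Journal of Complexity}, 5:96--106.

\bibitem[Dubey and M\"uller(2019)]{DM2019}
Dubey, P. and M\"uller, H.-G. (2019).
Fr\'echet analysis of variance for random objects.
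\emph{Biometrika}, 106:803--821.

\bibitem[Gao and Wellner(2007)]{GW2007}
Gao, F. and Wellner, J.~A. (2007).
Entropy estimate for high-dimensional monotonic functions.
\emph{Journal of Multivariate Analysis}, 98:1751--1764.

\bibitem[Graf and Luschgy(2000)]{GL2000}
Graf, S. and Luschgy, H. (2000).
\emph{Foundations of Quantization for Probability Distributions}.
Lecture Notes in Mathematics 1730. Springer.

\bibitem[Im and Jeon(2026)]{IJ2026}
Im, C.~J. and Jeon, J.~M. (2026).
Sharp local entropy bounds in the Wasserstein space.
arXiv:2611.20685.

\bibitem[Im et~al.(2025)]{IJP2025}
Im, C.~J., Jeon, J.~M., and Park, B.~U. (2025).
Local Fr\'echet regression with spherical predictors.
\emph{Electronic Journal of Statistics}, 19:5313--5367.

\bibitem[Im et~al.(2027)]{IJP2027}
Im, C.~J., Jeon, J.~M., and Park, B.~U. (2027).
A note on a local entropy condition in the Wasserstein space.
\emph{Statistics \& Probability Letters}, 242:111006. arXiv:2609.08403.

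\bibitem[Kloeckner(2012)]{Kloeckner2012}
Kloeckner, B. (2012).
A generalization of Hausdorff dimension applied to Hilbert cubes and Wasserstein spaces.
\emph{Journal of Topology and Analysis}, 4:203--235.

\bibitem[Petersen and M\"uller(2019)]{PM2019}
Petersen, A. and M\"uller, H.-G. (2019).
Fr\'echet regression for random objects with Euclidean predictors.
\emph{The Annals of Statistics}, 47:691--719.

\bibitem[Petersen and M\"uller(2026)]{PM2026}
Petersen, A. and M\"uller, H.-G. (2026).
Correction note: Fr\'echet regression for random objects with Euclidean predictors.
\emph{The Annals of Statistics}, in press.

\bibitem[Sch\"otz(2026)]{Schotz2026}
Sch\"otz, C. (2026).
Weighted power Fr\'echet means in metric spaces with curvature bounded above.
arXiv:2610.00501.

\bibitem[Weed and Bach(2019)]{WB2019}
Weed, J. and Bach, F. (2019).
Sharp asymptotic and finite-sample rates of convergence of empirical measures in Wasserstein distance.
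\emph{Bernoulli}, 25:2620--2648.

\bibitem[Zador(1982)]{Zador1982}
Zador, P.~L. (1982).
Asymptotic quantization error of continuous signals and the quantization dimension.
\emph{IEEE Transactions on Information Theory}, 28:139--149.

\end{thebibliography}

\end{document}
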